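# The Memory Cost of Fully Recursive Bayesian Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to polylogarithmic factors, the worst-case memory that a fully recursive policy needs for sequential Bayesian experimental design in a class of non-exchangeable models. The models have finitely many designs and a scalar measurement with additive Gaussian noise, whose mean, as a function of the parameter, lies in the unit ball of a reproducing kernel Hilbert space. The remaining dynamics are arbitrary but parameter-free. For $T$ experiments, the answer is the kernel's maximal information gain $\gamma_T$. With $\gamma_T$ bits, up to factors polylogarithmic in $T$ and a covering number, some recursive policy is within any fixed tolerance of the best history-dependent policy, and its memory retains the posterior. With $\gamma_T/\operatorname{polylog}T$ bits, there are systems on which every recursive policy gains $O(1)$ nats, although almost all of the prior entropy can be removed. When the measurement depends on the design alone, polylogarithmic memory suffices at the price of a polylogarithmic factor in the number of experiments. Our results concern memory, not running time.

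## 1 Introduction

Bayesian experimental design (BED, Lindley, 1956) chooses the inputs of an experiment so that its outcomes are informative about an unknown parameter. In sequential problems, this choice can be amortized by training a policy in advance (Huan and Marzouk, 2016; Foster et al., 2021). For dynamical systems, where outcomes are not exchangeable, Iqbal et al. (2024a) train a recurrent policy with a nested particle filter. Iqbal et al. (2024b) make that filter *fully recursive*, so that it never revisits past data, by using the jittering kernel of Crisan and Míguez (2018). They prove consistency at a fixed horizon and ask for non-asymptotic bounds that would give guarantees on the learned policies.

Any such guarantee depends on a more basic question. A recurrent network and a recursive filter both replace the history by a summary of fixed size. **How large must the summary be for near-optimal design to be possible?** Storing the data takes memory proportional to the horizon $T$, while the information to be gained about a smooth $d$-dimensional parameter is only $O(d\log T)$.

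Earlier work covers parts of this question. Exact or polynomial sufficient statistics give recursive inference for static parameters (Storvik, 2002; Erol et al., 2013; Huggins et al., 2017), without matching lower bounds. Approximate information states give control guarantees that add up the errors made at each step (Subramanian et al., 2022). Memory lower bounds are known for particular estimation problems (Shamir, 2014), and memory limits have recently been studied for POMDP controllers (Kutay et al., 2026) and recursive predictors (Feng and Meng, 2026). To our knowledge, none of these works identifies the memory needed for design.

For the Gaussian measurement models of Section 2, our contributions are as follows:

1. We show that memory of order $\gamma_T$, up to polylogarithmic factors, suffices for near-optimal design and inference (Theorem 1). No mixing, identifiability or Gaussian posterior approximation is required.
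2. We prove a lower bound for all recursive policies that matches up to such factors, for every kernel, in the worst case over priors and dynamics (Theorem 2). Below the threshold, a policy can lose all but a constant amount of the available information.
3. We show that this cost comes from the dynamics. Polylogarithmically many repetitions remove it in the exchangeable case (Theorem 3), but do not help a small memory retain information in the non-exchangeable case (Theorem 2b).

## 2 Problem Setup

The parameter $\theta$ lies in a compact metric space $\Theta$. Let $\psi:\Theta\to\mathcal H$ be a continuous map into a Hilbert space with $\|\psi\|\le1$. It defines the kernel $\mathsf k(\theta,\theta')=\langle\psi(\theta),\psi(\theta')\rangle$ and the function class
$$\mathcal F=\{\theta\mapsto\langle w,\psi(\theta)\rangle:\|w\|\le1\}.$$

A *system* has an arbitrary prior on $\Theta$, a finite set of designs, and observed states $x_t$ in a standard Borel space, with $x_0$ independent of $\theta$. Experiment $t\in\{1,\dots,T\}$ produces the measurement
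$$y_t=F_t(\theta)+\zeta_t,\qquad F_t=F(t,x_{t-1},\xi_{t-1};\cdot)\in\mathcal F,\qquad \zeta_t\overset{\text{iid}}\sim\mathcal N(0,1),\tag{1}$$
where $\xi_{t-1}$ is the design and $F$ is known and measurable. The state $x_t$ contains $y_t$ and is drawn from a known kernel $P_t(\cdot\mid x_{t-1},\xi_{t-1},y_t)$ that does not involve $\theta$. Apart from the boundedness conditions, the pendulum of Iqbal et al. (2024b) has this form.

Write $z_{0:T}$ for the history of states and designs. The expected information gain (EIG) of a policy is $\mathcal I(\pi)=I(\theta;z_{0:T})$. Its supremum over all history-dependent policies is $\mathcal I^*$.

### 2.1 Recursive Policies

A policy is *recursive with $b$ bits* if it keeps a memory $m_t\in\{0,1\}^b$, with $m_0$ fixed, and operates by
$$\xi_t\sim\pi_t(\cdot\mid m_t,x_t),\qquad m_{t+1}\sim u_t(\cdot\mid m_t,x_t,\xi_t,x_{t+1}).$$
The kernels $\pi_t$ and $u_t$ are arbitrary and may be tailored to the system. The definition covers finite-precision recurrent networks and policies that read a finite-precision particle cloud.

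The *retained information* is $\mathcal J(\pi)=I(\theta;m_T)$. The difference $\mathcal I(\pi)-\mathcal J(\pi)\ge0$ is the expected Kullback–Leibler divergence from $p(\theta\mid z_{0:T})$ to $p(\theta\mid m_T)$.

### 2.2 The Size of the Model Class

The maximal information gain of the kernel (Srinivas et al., 2010) is
$$\gamma_T=\max_{\theta_1,\dots,\theta_T}\tfrac12\log\det\big(I+[\mathsf k(\theta_i,\theta_j)]_{i,j\le T}\big).$$
In Gaussian process optimization, this quantity bounds what can be learned and the size of posterior sketches (Calandriello et al., 2019). Here the kernel is on the *parameter* space and the posterior is generally not Gaussian, so $\gamma_T$ can be exponentially larger than the EIG.

Let $\Theta_0\subset\Theta$ be a smallest set such that every $\theta$ has a point $\bar\theta\in\Theta_0$ with $\|\psi(\theta)-\psi(\bar\theta)\|\le1/T$. Put
$$n=|\Theta_0|,\qquad L=\log(nT).$$
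If $\Theta\subset[0,1]^d$ and $\psi$ is Hölder continuous, then $L=O(d\log T)$. Throughout, $T\ge3$, and $c$ and $C$ denote positive universal constants whose values may change.

## 3 The Memory Threshold

**Theorem 1 (Sufficiency).** *Let $CL/\sqrt T\le\varepsilon\le1$. Every system of the form (1) has a recursive policy with at most*
$$C\,(1+\gamma_T)\,L^{11}\varepsilon^{-5}$$
*bits such that $\mathcal I(\pi)\ge\mathcal J(\pi)\ge\mathcal I^*-\varepsilon$.*

In particular, the posterior given the final memory is within $\varepsilon$ of the full posterior in expected Kullback–Leibler divergence. With a single design, this is a result on recursive filtering of a static parameter.

The proof is in Appendix B. A width theorem of Carl and Pajor (1988) first places every $F_t$ close to one space of dimension $k$, which is about $\gamma_T$. Exact sufficient statistics would then need $k^2$ numbers, because the log-likelihood contains the quadratic term $\sum_tF_t(\theta)^2$. Once $\gamma_T\ge\sqrt T$, this saves nothing over keeping $T$ numbers.

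We replace the quadratic term by the random-sign sketch of Alon et al. (1999). Two difficulties arise.

First, the sketch has small *relative* error, while the quadratic term can be of order $T$. We therefore centre each measurement at a prediction $c_t$ and treat $c_t$ as an additional control. A small multiplicative penalty on prediction errors makes the controller centre well, and the same penalty absorbs the error of the sketch.

Second, the controller acts $T$ times on an inexact posterior. We show that these errors do not accumulate. The sketch has conditionally unbiased increments and the value function is convex and monotone, so the value evaluated at the sketch is a submartingale.

### 3.1 Below the Threshold

**Theorem 2 (Necessity).** *Suppose that $\gamma_T\ge C\log^7T$, and let $h\ge1$ be an integer. There is a system of the form (1), with two designs and a prior uniform on $K\ge c\gamma_T/\log^2T$ points, for which*
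$$\mathcal I^*\ge(1-e^{-h})\log K-1$$
*and the following hold.*

*(a) Every recursive policy with $b\le c\gamma_T/\log^6T$ bits has $\mathcal I(\pi)\le6h+19$.*

*(b) Suppose that the system is run $J$ times with the same $\theta$, and the memory is carried between runs. If $J^2(b+\log T)\le c\gamma_T/\log^6T$, the final memory of any $b$-bit recursive policy holds at most one nat about $\theta$.*

Part (a) counts all the information in the recorded data. The loss therefore cannot be repaired by better inference afterwards.

The system is a scanner with a limited battery that passes repeatedly over $K$ candidates in a fixed order. A good policy runs a sequential test on every candidate, as in Malloy and Nowak (2014), and saves its battery for the survivors. A policy with little memory forgets which candidates have survived. The proof, in Appendix C, adapts the hide-and-seek argument of Shamir (2014).

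### 3.2 The Exchangeable Case

We call a system *exchangeable* if $x_t=y_t$ and $F_t=F(\xi_{t-1};\cdot)$ depends only on the design.

**Theorem 3.** *Let $CL/\sqrt T\le\varepsilon\le1$. Every exchangeable system has a recursive policy with $CL^2$ bits that, after $CTL^7\varepsilon^{-2}$ experiments, retains at least $\mathcal I^*-\varepsilon$ nats. Here $\mathcal I^*$ is the optimum for $T$ experiments.*

This bound does not involve $\gamma_T$, in contrast with Theorem 2(b). An exchangeable experiment can be repeated until a weak signal becomes one reliable bit, whereas a dynamical system can force weak signals to arrive interleaved. The proof, in Appendix D, uses the halving method from statistical query learning (Steinhardt et al., 2016; Feldman, 2017).

## 4 Examples

Take the Matérn kernel of smoothness $\nu$ on $[0,1]^d$, whose function space is the Sobolev space of order $\nu+d/2$. Then $L=O(\log T)$ and, up to logarithms,
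$$\gamma_T\asymp T^{\alpha},\qquad \alpha=\frac d{2\nu+d}$$
(see also Vakili et al., 2021). Indeed, the features of a $k$-point grid approximate every $\psi(\theta)$ with squared error $O(k^{-2\nu/d})$ (Wendland, 2005). The determinant bound in Lemma 1 then gives $\gamma_T=O(k\log T+Tk^{-2\nu/d})$. Conversely, $\mathcal F$ contains $k$ disjoint bumps of height of order $k^{-\nu/d}$, and Lemma 1 gives the lower bound.

**Corollary 1.** *Fix $d$, $\nu$ and $\alpha'>0$, and allow $T^{\alpha'}$ bits for systems of the form (1) with this kernel.*

- *If $\alpha'>\alpha$, the best recursive policy has EIG $\mathcal I^*-o(1)$, uniformly over systems.*
- *If $\alpha'<\alpha$, there are systems with $\mathcal I^*=\Omega(\log T)$ on which every recursive policy has EIG $O(1)$.*

Thus a recurrent policy, or a particle cloud read by a policy, needs $T^{\alpha-o(1)}$ numbers of logarithmic precision in the worst case, even for a scalar parameter. No choice of jittering kernel avoids this.

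For the squared exponential kernel on $[0,1]^d$, $\gamma_T=O(\log^{d+1}T)$ (Srinivas et al., 2010). Polylogarithmic memory then suffices for every system at any fixed tolerance.

## 5 Outlook and Future Work

The main limitation of Theorem 1 is that its policy is defined by dynamic programming. The memory update is additive and could serve as a network architecture, but we do not show that the remaining maps can be trained efficiently. The logarithmic powers are not optimized, so the bounds are informative only at long horizons. The lower bound is a worst case over priors and dynamics, and a given system may need much less memory. Characterizing the memory of an individual system, and treating non-Gaussian likelihoods, remain open.

## References

Alon, N., Y. Matias, and M. Szegedy (1999). The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences* 58.

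Calandriello, D., L. Carratino, A. Lazaric, M. Valko, and L. Rosasco (2019). Gaussian process optimization with adaptive sketching: Scalable and no regret. *COLT*.

Carl, B. and A. Pajor (1988). Gelfand numbers of operators with values in a Hilbert space. *Inventiones Mathematicae* 94.

Crisan, D. and J. Míguez (2018). Nested particle filters for online parameter estimation in discrete-time state-space Markov models. *Bernoulli* 24.

Erol, Y., L. Li, B. Ramsundar, and S. Russell (2013). The extended parameter filter. *ICML*.

Feldman, V. (2017). A general characterization of the statistical query complexity. *COLT*.

Feng, P. and C. Meng (2026). Recursive memory for prediction and generation. arXiv:2611.13760.

Foster, A., D. R. Ivanova, I. Malik, and T. Rainforth (2021). Deep adaptive design: Amortizing sequential Bayesian experimental design. *ICML*.

Huan, X. and Y. M. Marzouk (2016). Sequential Bayesian optimal experimental design via approximate dynamic programming. arXiv:1604.08320.

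Huggins, J., R. Adams, and T. Broderick (2017). PASS-GLM: Polynomial approximate sufficient statistics for scalable Bayesian GLM inference. *NeurIPS*.

Iqbal, S., A. Corenflos, S. Särkkä, and H. Abdulsamad (2024a). Nesting particle filters for experimental design in dynamical systems. *ICML*.

Iqbal, S., H. Abdulsamad, S. Pérez-Vieites, S. Särkkä, and A. Corenflos (2024b). Recursive nested filtering for efficient amortized Bayesian experimental design. arXiv preprint.

Kutay, E., A. Eryilmaz, and N. Shroff (2026). Finite-memory control of POMDPs: Fundamental limits and efficient design. arXiv:2611.03414.

Lindley, D. V. (1956). On a measure of the information provided by an experiment. *Annals of Mathematical Statistics* 27.

Malloy, M. and R. Nowak (2014). Sequential testing for sparse recovery. *IEEE Transactions on Information Theory* 60.

Russo, D. and B. Van Roy (2016). An information-theoretic analysis of Thompson sampling. *JMLR* 17.

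Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*.

Smallwood, R. and E. Sondik (1973). The optimal control of partially observable Markov processes over a finite horizon. *Operations Research* 21.

Srinivas, N., A. Krause, S. Kakade, and M. Seeger (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*.

Steinhardt, J., G. Valiant, and S. Wager (2016). Memory, communication, and statistical queries. *COLT*.

Storvik, G. (2002). Particle filters for state-space models with the presence of unknown static parameters. *IEEE Transactions on Signal Processing* 50.

Subramanian, J., A. Sinha, R. Seraj, and A. Mahajan (2022). Approximate information state for approximate planning and reinforcement learning in partially observed systems. *JMLR* 23.

Vakili, S., K. Khezeli, and V. Picheny (2021). On information gain and regret bounds in Gaussian process bandits. *AISTATS*.

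Wendland, H. (2005). *Scattered Data Approximation*. Cambridge University Press.

## A Preliminaries

Let $D$ be the largest integer for which there are $\theta_1,\dots,\theta_D$ such that each $\psi(\theta_j)$ has squared distance at least $D/T$ from the span of the others. Set $D=0$ if there is none. Since $\|\psi\|\le1$, we have $D\le T$.

**Lemma 1.** *There is a subspace $W\subset\mathcal H$ of dimension at most $D$ that is within squared distance $(D+1)/T$ of every $\psi(\theta)$. Moreover,*
$$D/5\le\gamma_T\le(D+1)\log(1+T).$$

*Proof.* Choose $D+1$ points with the largest Gram determinant. If it is zero, take $W=\operatorname{span}\psi(\Theta)$. Otherwise, by the definition of $D$, one of their features has squared distance less than $(D+1)/T$ from the span $W$ of the others. By maximality of the determinant, no $\psi(\theta)$ is further from $W$.

Projection onto $W$ splits any $T\times T$ Gram matrix as $A+A'$, with both terms positive semidefinite. Here $A$ has rank at most $D$ and trace at most $T$, and $\operatorname{tr}A'\le D+1$. Hence
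$$\log\det(I+A+A')\le\log\det(I+A)+\operatorname{tr}A'\le D\log(1+T)+D+1,$$
which gives the upper bound.

For the lower bound, assume $D\ge1$ and repeat each of the $D$ defining points $\lfloor T/D\rfloor$ times. If $A$ now denotes their $D\times D$ Gram matrix, every Cholesky pivot of $I+\lfloor T/D\rfloor A$ is at least $1+\lfloor T/D\rfloor D/T\ge3/2$. Thus $\gamma_T\ge\frac D2\log\frac32\ge D/5$. ∎

For Theorems 1 and 3, it suffices to assume $16L/\sqrt T\le\varepsilon\le1$ and obtain a loss of $C\varepsilon$. Put
$$\delta=\frac{\varepsilon}{L\sqrt T}\in\Big[\frac{16}T,\frac1{16}\Big].$$
Fix a measurable choice of $\theta\mapsto\bar\theta$, and let $\mu$ be the law of $\bar\theta$.

**Lemma 2.** *There is a space $E$ of functions on $\Theta_0$, of dimension $k\le C(D+1)L^3\varepsilon^{-2}$, that is within uniform distance $\delta$ of the restriction of every $F\in\mathcal F$.*

*Proof.* We use the following theorem of Carl and Pajor (1988). For every linear map $u:\ell_1^n\to\mathcal H$ and every $1\le j\le n$, there is a subspace $N$ of codimension less than $j$ such that
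$$\|uv\|\le C\|u\|\sqrt{\log(1+n/j)/j}\;\|v\|_1\qquad(v\in N).$$

Let $u$ send the basis vector of $\theta\in\Theta_0$ to $\psi^\perp(\theta)$, the component of $\psi(\theta)$ orthogonal to $W$. Then $\|u\|^2\le(D+1)/T$. We can therefore arrange $\|uv\|\le\delta\|v\|_1$ on a subspace $N$ of codimension at most $C(D+1)L/(T\delta^2)$, taking $N=\{0\}$ if this number exceeds $n$.

By duality, for $\|w\|\le1$ the uniform distance from $\langle w,\psi^\perp(\cdot)\rangle$ to $N^\perp$ is
$$\sup\{\langle w,uv\rangle:v\in N,\ \|v\|_1\le1\}\le\delta.$$
Take $E=N^\perp+\{\langle w,\psi(\cdot)\rangle:w\in W\}$. ∎

We next express information as a bounded reward. Let $\mathcal Q$ be the finite set of probability vectors proportional to $\lfloor nTv\rfloor+1$, where $v$ ranges over probability vectors on $\Theta_0$. A *forecast* $q\in\mathcal Q$ earns
$$\rho(\bar\theta,q)=\log\big(2nT\,q(\bar\theta)\big)\in[0,2L].$$
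Write $\rho_0=\log(2nT)-H(\bar\theta)$.

**Lemma 3.** *Every policy $\pi$ has a forecast $q(z_{0:T})$ with $\mathbb E\rho\ge\rho_0+\mathcal I(\pi)-2/T$. Every forecast computed from a variable $m$ and independent randomness has $\mathbb E\rho\le\rho_0+I(\theta;m)$.*

*Proof.* The forecast built from $v$ satisfies $q\ge v/(1+1/T)$. Taking $v$ to be the posterior of $\bar\theta$ gives $\mathbb E\rho\ge\rho_0+I(\bar\theta;z_{0:T})-1/T$. Also, $I(\theta;z_{0:T}\mid\bar\theta)$ is at most the expected divergence between the trajectory laws at $\theta$ and $\bar\theta$, which is at most $1/(2T)$. This proves the first claim. The second follows from Gibbs' inequality and data processing. ∎

## B Proof of Theorem 1

### B.1 A finite surrogate

Choose an Auerbach basis of $(E,\|\cdot\|_\infty)$, that is, a basis of unit vectors whose coordinate functionals have norm one. Consider the lattice of functions whose coordinates are multiples of $\delta/k$. Let $\hat F_t$ be a lattice point nearest to $F_t$ on $\Theta_0$, with ties broken in a fixed order. Then
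$$\|\hat F_t\|_\infty\le2,\qquad|\hat F_t(\bar\theta)-F_t(\theta)|\le3\delta.$$

The *surrogate system* has measurements $y_t=\hat F_t(\bar\theta)+\zeta_t$. Under any policy, consider the joint law of the parameter, the trajectory and the policy's internal variables. Its divergence between the two systems is at most $9T\delta^2/2$. By Pinsker's inequality, expected rewards differ by at most
$$2L\cdot\tfrac32\delta\sqrt T=3\varepsilon.$$

Let $\rho^*$ be the optimal expected reward in the surrogate. By Lemma 3, it remains to find a recursive policy, and a forecast computed from $m_T$, with surrogate reward at least $\rho^*-C\varepsilon$. For the rest of this appendix, $\mathbb P$ and $\mathbb E$ refer to the surrogate.

### B.2 A penalized control problem

Along with $\xi_{t-1}$, let the controller choose a centre $c_t\in T^{-1}\mathbb Z\cap[-2,2]$. Put $e_t=y_t-c_t$ and define the following functions on $\Theta_0$:
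$$G_t=\hat F_t-c_t,\qquad Q_t=\sum_{s\le t}G_s^2,\qquad\Lambda_t=\exp\Big\{\sum_{s\le t}e_sG_s-\tfrac12Q_t\Big\}.$$
Note that $|G_t|\le4$. Let $\mathbb P_0$ be the reference law under which $y_t\sim\mathcal N(c_t,1)$ and all other transitions are unchanged. Up to time $t$, the surrogate law given $\bar\theta$ has density $\Lambda_t(\bar\theta)$ with respect to $\mathbb P_0$.

Set $\kappa=\varepsilon/(4L^2)\le1/4$ and $\mathcal A_t=\{\max_{s\le t}|y_s|\le T\}$. Since $T\ge256$, we have $\mathbb P(\mathcal A_T^c)\le1/T$. For nonnegative weights $v$ on $\Theta_0$, define
$$V_T(x,v)=\max_{q\in\mathcal Q}\sum_{\theta\in\Theta_0}v(\theta)\rho(\theta,q),$$
$$V_{t-1}(x,v)=\max_{\xi_{t-1},\,c_t}\ \mathbb E_0\Big[\mathbf 1_{\{|y_t|\le T\}}\,V_t\big(x_t,\;v\,e^{e_tG_t-(\frac12+\kappa)G_t^2}\big)\,\Big|\,x_{t-1}=x\Big].\tag{2}$$

All maxima are over finite sets. By backward induction, as in Smallwood and Sondik (1973), $V_t(x,\cdot)$ is convex. Likewise, because $0\le\rho\le2L$, it is coordinatewise nondecreasing and satisfies
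$$0\le V_t(x,v)\le2L\|v\|_1.$$

**Lemma 4.** $\mathbb EV_0(x_0,\mu)\ge\rho^*-C\varepsilon$.

*Proof.* Under any controller, (2) makes $\mathbf 1_{\mathcal A_t}V_t(x_t,\mu\Lambda_te^{-\kappa Q_t})$ a $\mathbb P_0$-supermartingale. For any final forecast $q$, a change of measure therefore gives
$$\mathbb EV_0(x_0,\mu)\ge\mathbb E\big[\rho(\bar\theta,q)\,e^{-\kappa Q_T(\bar\theta)}\mathbf 1_{\mathcal A_T}\big]\ge\mathbb E\rho-2L\big(\kappa\,\mathbb EQ_T(\bar\theta)+1/T\big).$$

Take any design policy, and let $c_t$ be the grid point nearest to the exact posterior mean of $\hat F_t(\bar\theta)$. Conditionally on the past and the design, $y_t$ is sub-Gaussian with variance proxy $5$. The Donsker–Varadhan inequality, used as in Russo and Van Roy (2016), then bounds the posterior variance of $\hat F_t(\bar\theta)$ by $10$ times the conditional mutual information of $\bar\theta$ and $y_t$. By the chain rule,
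$$\mathbb EQ_T(\bar\theta)\le10\log n+1/T\le11L.$$
Substitute this bound and take the supremum over policies and forecasts. ∎

### B.3 The recursive policy

Let $r=\lceil CL\kappa^{-3}\rceil$, with $C$ sufficiently large. The memory holds functions $U,S^1,\dots,S^r$ on $\Theta_0$, all initially zero. They determine
$$\tilde Q_t=\frac1r\sum_{i=1}^r(S_t^i)^2,\qquad\tilde v_t=\mu\exp\big\{U_t-(\tfrac12+\kappa)\tilde Q_t\big\}.$$

**Algorithm 1.** For $t=1,\dots,T$:

1. Choose $(\xi_{t-1},c_t)$ attaining the maximum in (2) at $(x_{t-1},\tilde v_{t-1})$, and observe $x_t$.
2. Round $e_t$ randomly and without bias to an adjacent multiple $\tilde e_t$ of $T^{-2}$.
3. Draw independent uniform signs $\sigma_t^1,\dots,\sigma_t^r$.
4. Set $U_t=U_{t-1}+\tilde e_tG_t$ and $S_t^i=S_{t-1}^i+\sigma_t^iG_t$.

The final forecast $q$ attains the maximum in $V_T(x_T,\tilde v_T)$. It depends only on the memory.

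Each stored function is described by $k+1$ integers, one for each basis function and one for the constant term. On $\mathcal A_T$, these integers are polynomially bounded in $nT$, since $k\le n$. We freeze the memory if some $|y_t|>T$. By Lemmas 1 and 2, the number of bits is at most
$$C(r+1)(k+1)L\le C(1+\gamma_T)L^{11}\varepsilon^{-5}.$$
In the analysis we let the recursion continue without freezing, and count rewards only on $\mathcal A_T$.

Put $a=\kappa/2$. Let $\tau$ be the first $t\le T$ at which
$$|\tilde Q_t(\theta)-Q_t(\theta)|>a\big(1+Q_t(\theta)\big)\quad\text{for some }\theta\in\Theta_0,$$
with $\tau=\infty$ if there is none.

**Lemma 5.** $\mathbb P(\tau\le T)\le e^{-34/\kappa}/T$.

*Proof.* Fix $\theta\in\Theta_0$ and omit it from the notation. The difference $\Delta_t=\tilde Q_t-Q_t$ has increments
$$\Delta_t-\Delta_{t-1}=\frac{2G_t}r\sum_iS_{t-1}^i\sigma_t^i.$$
The signs at time $t$ are drawn after $G_t$ is determined. Hence, although the designs depend on earlier signs, this increment is conditionally centred and sub-Gaussian with variance proxy $4G_t^2\tilde Q_{t-1}/r$.

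For $t\le\tau$ we have $\tilde Q_{t-1}\le2(1+Q_t)$. The martingale
$$N_t=\sum_{s\le t\wedge\tau}\frac{\Delta_s-\Delta_{s-1}}{1+Q_s}$$
therefore has total variance proxy at most
$$\frac8r\sum_{s\le T}\frac{G_s^2}{1+Q_s}\le\frac8r\log(1+16T).$$
Summation by parts gives $|\Delta_t|\le2(1+Q_t)\max_s|N_s|$ for $t\le\tau$. So $\tau\le T$ forces $\max_s|N_s|>a/2$ for some $\theta$. The sub-Gaussian maximal inequality and a union bound yield
$$\mathbb P(\tau\le T)\le2n\exp\Big\{-\frac{a^2r}{64\log(1+16T)}\Big\}.$$
Since $1/\kappa\ge L$, the choice of $r$ gives the claim. ∎

### B.4 Near-optimality

We claim that $X_t=\mathbf 1_{\mathcal A_t}V_t(x_t,\tilde v_t)$ is a $\mathbb P_0$-submartingale. Condition on the past and on $x_t$, and let $\mathbb E'$ average over the rounding and the signs at time $t$. Then
$$\mathbb E'[U_t-U_{t-1}]=e_tG_t,\qquad\mathbb E'[\tilde Q_t-\tilde Q_{t-1}]=G_t^2.$$
By Jensen's inequality, coordinatewise,
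$$\mathbb E'\tilde v_t\ge\tilde v_{t-1}\,e^{e_tG_t-(\frac12+\kappa)G_t^2}.$$
Convexity and monotonicity of $V_t$ now give
$$\mathbb E'V_t(x_t,\tilde v_t)\ge V_t\big(x_t,\;\tilde v_{t-1}e^{e_tG_t-(\frac12+\kappa)G_t^2}\big).$$
The controls attain the maximum in (2), so the claim follows. The process is bounded, and optional stopping gives
$$\mathbb EV_0(x_0,\mu)\le\mathbb E_0X_{\tau\wedge T}.\tag{3}$$

It remains to compare $\tilde v$ with the exact weights $\mu\Lambda$. The rounding error in $U_t$ is at most $4/T$. On $\{\tau>T\}$ we have $(\frac12+\kappa)\tilde Q_T\ge\frac12Q_T-\kappa$, and hence
$$\tilde v_T\le e^{\kappa+4/T}\mu\Lambda_T.$$

On $\{\tau=t\}$, the Cauchy–Schwarz inequality and the accuracy of the sketch at time $t-1$ give
$$\tilde Q_t\ge\tilde Q_{t-1}-2|G_t|\tilde Q_{t-1}^{1/2}+G_t^2\ge(1-a)\tilde Q_{t-1}-\frac{16}a+G_t^2\ge(1-\kappa)Q_t-\frac{33}\kappa.$$
Since $(\frac12+\kappa)(1-\kappa)\ge\frac12$, it follows that $\tilde v_t\le e^{34/\kappa}\mu\Lambda_t$ on this event.

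Insert these two bounds into (3) and change measure:
$$\mathbb EV_0(x_0,\mu)\le e^{\kappa+4/T}\,\mathbb E\big[\rho(\bar\theta,q)\mathbf 1_{\mathcal A_T}\big]+2L\,e^{34/\kappa}\,\mathbb P(\tau\le T).$$
Since $\rho\le2L$ and $L(\kappa+1/T)\le C\varepsilon$, Lemmas 4 and 5 imply $\mathbb E[\rho\,\mathbf 1_{\mathcal A_T}]\ge\rho^*-C\varepsilon$. This proves Theorem 1. ∎

## C Proof of Theorem 2

### C.1 The system

Put
$$R=\lceil16\log T\rceil,\qquad\ell=\lceil T/D\rceil,\qquad K=\lfloor T/(R\ell)\rfloor-1.$$
Then $D/(2R)-2\le K\le D$. Write $b'=b+\log(T+1)$. By Lemma 1, with suitable constants, the hypotheses of the theorem imply $K\ge c\gamma_T/\log^2T$ and
$$J^2b'\le K/R^4,\tag{4}$$
where $J=1$ in part (a). In particular, $K\ge R^4$.

Let the prior be uniform on $K$ of the points that define $D$. Each of their features has squared distance at least $1/\ell$ from the span of the others. Hence there are $g_1,\dots,g_K\in\mathcal F$ with
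$$g_j(\theta_i)=\ell^{-1/2}\mathbf 1_{\{i=j\}}.$$

Divide time into $R$ sweeps. Each sweep visits $j=1,\dots,K$ for $\ell$ steps each, and ends with at least one idle step on which $F_t=0$. The state records the last measurement and a battery with initial charge $\beta K\ell$, where $\beta=4h+12$.

The two designs are *on* and *off*. During a visit to $j$, if the design is on and the battery is not empty, then $F_t=g_j$ and one unit of charge is spent. Otherwise $F_t=0$.

Write $\mathbb P_j$ for the law under $\theta_j$, and $\mathbb P_0$ for the law in which all measurements have mean zero. Draw in advance the vector $Y_{ij}\in\mathbb R^\ell$ of measurements that visit $j$ of sweep $i$ would give if it were powered throughout. Unpowered steps use separate noise. Under each of these laws, the $Y_{ij}$ are independent.

### C.2 A policy with unrestricted memory

Let $Z_{ij}$ be $\ell^{-1/2}$ times the sum of the entries of $Y_{ij}$. It has law $\mathcal N(1,1)$ for the true candidate and $\mathcal N(0,1)$ for the others. Power every visit to $j$ until $\sum_i(Z_{ij}-\frac12)$ first falls to $-h$ or below. Ignore the battery for the moment.

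By Ville's inequality, the true candidate is dropped with probability at most $e^{-h}$. A false candidate survives $u$ visits with probability at most $\min\{1,e^{h/2-u/8}\}$, so it receives at most $4h+10$ powered visits on average. These counts are independent and bounded by $R\le K$. By Chebyshev's inequality, the total number of powered visits exceeds $\beta K$ with probability at most $R^2/K$. Outside this event the battery has no effect.

At the end, select a surviving candidate whose sum is positive. Each full sum has the wrong sign with probability at most $e^{-R/8}\le T^{-2}$. The total error probability is therefore at most $e^{-h}+R^2/K+1/T$. Fano's inequality, with $T\ge K\ge R^4\ge18^4$, gives
$$\mathcal I^*\ge(1-e^{-h})\log K-1.$$

### C.3 Policies with bounded memory

Let $M_i$ consist of the memory and the state at the end of sweep $i$. It is a Markov chain under each law. Under $\mathbb P_0$, set
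$$I_{ij}=I(M_i;Y_{ij}\mid M_{i-1}).$$
The last measurement of a sweep is independent noise. Given that measurement, $M_i$ takes at most $2^b(T+1)$ values. Independence of the $Y_{ij}$ thus implies
$$\sum_jI_{ij}\le I(M_i;Y_{i1},\dots,Y_{iK}\mid M_{i-1})\le b'.\tag{5}$$

Fix the value of $M_{i-1}$. Passing from $\mathbb P_0$ to $\mathbb P_j$ changes only the law of $Y_{ij}$. It multiplies the null law $\lambda$ of this vector by a density $1+f$ with $\|f\|_{L^2(\lambda)}^2=e-1$. The two transition laws of $M_i$ therefore differ in total variation by $\frac12\mathbb E_0|\mathbb E_0[f\mid M_i]|$.

For any law $\lambda'$, the Cauchy–Schwarz inequality and $\int(\sqrt{d\lambda'}-\sqrt{d\lambda})^2\le\mathrm{KL}(\lambda'\|\lambda)$ give
$$\Big|\int f\,d(\lambda'-\lambda)\Big|\le\sqrt{\mathrm{KL}(\lambda'\|\lambda)}\,\big(\|f\|_{L^2(\lambda')}+\|f\|_{L^2(\lambda)}\big).$$
Apply this to the conditional law of $Y_{ij}$ given $(M_{i-1},M_i)$. Averaging under $\mathbb P_0$ and using Cauchy–Schwarz again bounds the mean distance between the transition laws by $\sqrt{(e-1)I_{ij}}$.

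Let $d_j$ be the largest total variation distance, over $i$, between the laws of $M_i$ under $\mathbb P_j$ and $\mathbb P_0$. Summing over the $JR$ sweeps gives $d_j\le\sum_i\sqrt{2I_{ij}}$. By (4) and (5),
$$\frac1K\sum_jd_j\le JR\sqrt{2b'/K}\le\frac{\sqrt2}R.\tag{6}$$

*Part (a).* Let $N_{ij}\in[0,1]$ be the powered fraction of visit $j$ in sweep $i$. Fix $M_{i-1}$, and let $\Lambda$ be the likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$ for the observed sweep. Conditionally on $M_{i-1}$,
$$\mathbb E_0(\sqrt\Lambda-1)^2\le\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=\tfrac12\mathbb E_0N_{ij}.$$
Since $\Lambda\le2+2(\sqrt\Lambda-1)^2$, this gives
$$\mathbb E_j[N_{ij}\mid M_{i-1}]\le3\,\mathbb E_0[N_{ij}\mid M_{i-1}].$$
The left side is a $[0,1]$-valued function of $M_{i-1}$. Averaging over $M_{i-1}$ therefore yields $\mathbb E_jN_{ij}\le3\mathbb E_0N_{ij}+d_j$.

The battery ensures that $\sum_{i,j}N_{ij}\le\beta K$. For the laws of the whole observed trajectory, (6) now gives
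$$\mathcal I(\pi)\le\frac1K\sum_j\mathrm{KL}(\mathbb P_j\|\mathbb P_0)=\frac1{2K}\sum_{i,j}\mathbb E_jN_{ij}\le\frac{3\beta}2+\frac{\sqrt2}2\le6h+19.$$

*Part (b).* Let $m$ be the final memory. By (6), we can couple $(\theta,m)$ with a pair $(\theta',m')$, in which $\theta'$ is uniform and independent of $m'$, so that the pairs differ with probability $p\le\sqrt2/R$. Conditioning on whether they agree gives
$$H(\theta\mid m)\ge H(\theta'\mid m')-\log2-p\log K.$$
Since $\log K\le R/16$, we obtain $I(\theta;m)\le\log2+\sqrt2/16<1$. ∎

## D Proof of Theorem 3

Fix a $T$-step policy $\pi$ with $\mathcal I(\pi)\ge\mathcal I^*-\varepsilon$, and let $\mathbb P_\theta$ be its trajectory law. For a nonempty set $A\subset\Theta_0$, let $c_A(\xi)$ be a median of $F(\xi;\cdot)$ over $A$. Let $\mathbb Q_A$ be the trajectory law of $\pi$ when the measurements have mean $c_A(\xi)$. Let $\lambda_A$ be the law of the design at a uniformly chosen step under $\mathbb Q_A$. Then
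$$\mathrm{KL}(\mathbb Q_A\|\mathbb P_\theta)=\frac T2\int\big(F(\xi;\theta)-c_A(\xi)\big)^2\lambda_A(d\xi).\tag{7}$$
Call $\bar\theta\in\Theta_0$ *far from $A$* if this integral, evaluated at $\bar\theta$, exceeds $2\delta^2$.

Consider the $O(L)$ scales $s=\delta,2\delta,4\delta,\dots$ that are at most $2$. By a dyadic decomposition of the integral, every far point has a scale at which
$$\lambda_A\big(|F(\xi;\bar\theta)-c_A(\xi)|\ge s\big)\ge\frac{c\,\delta^2}{Ls^2}.$$
Sampling from $\lambda_A$ and taking a union bound over $\Theta_0$ shows that there are lists of $\lceil CL^2s^2/\delta^2\rceil$ designs, one list per scale, with the following property. For every far point, some scale $s$ has a listed design with $|F(\xi;\bar\theta)-c_A(\xi)|\ge s$. Fix such lists for every $A$.

The recursive policy starts with $A=\Theta_0$ and works in rounds. In each round, it repeats every listed design of scale $s$ a total of $\lceil CL/s^2\rceil$ times. It averages the measurements after clipping them to $[-T,T]$ and rounding them to $T^{-1}\mathbb Z$.

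If an average differs from $c_A(\xi)$ by at least $s/2$, the policy keeps only the points of $A$ strictly on that side of the median and starts a new round. It stops if a round produces no such cut, or if $A$ becomes empty. After stopping, it leaves its memory unchanged.

Each cut at least halves $A$, so there are $O(L)$ rounds. Each round takes $O(L^4/\delta^2)$ experiments, for a total of $O(TL^7\varepsilon^{-2})$. The set $A$ is determined by the scale, list position and side of each earlier cut. These records, the counters and one running sum take $O(L^2)$ bits.

The number of experiments is polynomial in $T$, and $2/T\le\delta/8$. Gaussian tail bounds therefore show that, with probability at least $1-1/T$, every average is within $s/4$ of $F(\xi;\bar\theta)$. On this event $\bar\theta$ is never removed, and it is not far from the final set $A$. By (7) and Pinsker's inequality, $\mathbb Q_A$ is then within $C\varepsilon/L$ of $\mathbb P_\theta$ in total variation.

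Finally, draw a trajectory from $\mathbb Q_A$ and apply to it the forecast that Lemma 3 provides for $\pi$, using any forecast if $A$ is empty. The result depends only on the final memory $m$ and independent randomness. Since $0\le\rho\le2L$, its expected reward is at least $\rho_0+\mathcal I^*-C\varepsilon$. The second part of Lemma 3 gives $I(\theta;m)\ge\mathcal I^*-C\varepsilon$. ∎
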